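# Exact Convergence Rate and Stable Limit Law for a Distributed Actor-Critic Algorithm Based on Gradient Temporal Difference

Claude

*Autonomous unpublished manuscript*

***Abstract*— The distributed off-policy Actor-Critic algorithm with GTD(1) Critics and a consensus-based Actor is known to converge weakly to an ODE as the Actor step size $\beta$ tends to zero. For i.i.d. communications, this paper finds the rate of this convergence and the limit law of the error, without projection or truncation. The rate is governed by the smallest tail index $\kappa_*$ of the trace variables along the ODE trajectory. For $\kappa_*>2$ the error is at most of order $\sqrt\beta$. For $\kappa_*<2$, under nondegeneracy conditions, its exact order is $\beta^{1-1/\kappa_*}$ times an explicit, typically logarithmic, factor. The normalized error then has a stable limit, driven by noise acting only along the gradients of the tail indices. Separation of the two time scales is shown to be neither necessary nor sufficient for the ODE limit.**

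## I. Introduction

Off-policy *Actor-Critic* (AC) methods of reinforcement learning improve a target policy using data produced by other policies. They suit *networks of agents*, since each agent can explore in its own way while the network learns a common policy. Stanković, Beko and Stanković [1] built such an algorithm from the single-agent scheme of Maei [2]. Their main theorem states that, with the Critics at equilibrium, the Actor iterates converge weakly to the solution of an *ordinary differential equation* (ODE), and stay near its stationary points on intervals of unspecified length. It gives no rate. A multi-task extension appears in [3].

The obstacle to a rate is that the *trace variables* contain products of importance ratios and may have infinite variance. For a fixed target policy, weak and almost sure convergence with such traces are proved in [4] and [5], while the finite-sample bounds of [6], [7] truncate or restart the traces. The closest limit theorem is due to Blanchet, Mijatović and Yang [8], who obtain stable fluctuations of stochastic gradient descent around its ODE. They assume i.i.d. samples, a fixed tail index and a deterministic Lipschitz constant for the stochastic gradient. All three assumptions fail here.

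In this paper we strengthen the theorem of [1] in two steps. Theorem 1 bounds the distance between the *coupled* Actor and Critic recursions and the ODE, on finite and on polynomially long horizons. Theorem 2, the main result, gives the *exact order and the limit law* of the error in the infinite variance regime, where the tail index changes with the policy being learned. To our knowledge, no such law was known for an off-policy AC algorithm.

Several ideas come from earlier work. We use the consensus weights of [9] and the Poisson equation method [10]. The change of measure, renewal and stopping arguments for random linear recursions go back to [11], [12]; see [13] for Markov coefficients. Logarithmic factors in the tails of triangular recursions with equal diagonal entries were found in [14]. Stable limits for stationary recursions were obtained in [15] through a dual series, and in [16] by blocking and telescoping. Here these arguments are made uniform in a moving parameter and carried through the feedback loop and the network.

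Section II sets up the problem, and Sections III and IV recall the Critic and the Actor. Section V proves the upper bound and Section VI the limit law. Section VII gives examples, including the sharpness of the step size condition.

## II. Problem Formulation

Agents $i=1,\dots,N$ interact with independent Markov Decision Processes (MDPs) having finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P(s'|s,a)$ and discount factors $\gamma(s)\in[0,1]$. The law of the reward $R^i_{t+1}$ depends on the agent and on the transition. Agent $i$ follows a *behavior policy* $\pi_b^i$. The *target policy* $\pi_w$ has a vector parameter $w$, and $\Phi$ is the feature matrix with rows $\varphi(s)^T$.

(A1) $\pi_b^i(a|s)>0$, each behavior chain is irreducible with stationary distribution $d^i$, $\gamma\not\equiv1$, and the rewards have finite variance.

(A2) $\Phi$ has full column rank and contains a column of ones.

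(A3) $\pi_w(a|s)$ is positive and twice continuously differentiable in $w$.

Let $V_w^i$ be the value function of $\pi_w$ for agent $i$. The *local criteria* are $J^i(w)=\sum_s d^i(s)V^i_w(s)$.

For $p\ge1$ introduce the matrix

$$Q_p^i(w)_{ss'}=\sum_a\pi_b^i(a|s)P(s'|s,a)\Big[\gamma(s')\frac{\pi_w(a|s)}{\pi_b^i(a|s)}\Big]^p,\tag{1}$$

and let $\Lambda^i(w,p)$ be the logarithm of its spectral radius. By (A1) and (A3), $\Lambda^i(w,1)<0$. Hölder's inequality, applied to the entries of the powers of (1), shows that $\Lambda^i$ is convex in $p$. The *tail index*

$$\kappa^i(w)=\sup\{p\ge1:\Lambda^i(w,p)<0\}\in(1,\infty]\tag{2}$$

is lower semicontinuous in $w$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $\nabla$ for the gradient in $w$, and $O_P$, $o_P$ for orders in probability. The constants $C<\infty$ and $\lambda\in(0,1)$ may change from line to line and do not depend on time or on the step sizes. The agent index is omitted where possible.

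## III. Critic

Let $\rho_t=\pi_{w_t}(a_t|s_t)/\pi_b(a_t|s_t)$, $m_t=\gamma(s_{t+1})\rho_t$ and $\delta_t=R_{t+1}+\gamma(s_{t+1})\theta_t^T\varphi(s_{t+1})-\theta_t^T\varphi(s_t)$. Starting from a fixed $\theta_0$ and $e_0=\varphi(s_0)$, each agent runs GTD(1):

$$\theta_{t+1}=\theta_t+\alpha\rho_t\delta_te_t,\qquad e_{t+1}=\varphi(s_{t+1})+m_te_t.\tag{3}$$

Its equilibrium is $\bar\theta(w)=G^{-1}\Phi^TDV_w$, where $D=\mathrm{diag}\{d\}$ and $G=\Phi^TD\Phi$. By (A2), $J^i(w)=d^{iT}\Phi\bar\theta^i(w)$, which is the criterion of [1]. Put $\bar\alpha=\max(\alpha,\beta)$.

We also cover the *exact Critic* $\theta_t=\bar\theta(w_t)$ used in [1, Theorem 2]. For it, put $\bar\alpha=\beta$.

## IV. Actor

Let $\phi_t=\nabla\log\pi_{w_t}(a_t|s_t)$. The Actor trace of [1], [2] is $\tilde e_t=z_t+f_t\phi_t$, where

$$f_{t+1}=1+m_tf_t,\qquad z_{t+1}=m_t(z_t+f_t\phi_t),\qquad f_0=1,\ z_0=0.\tag{4}$$

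Given weights $c^i>0$ and random row-stochastic matrices $A_t=[a_t^{ij}]$, the Actor is

$$w_{t+1}^i=\sum_ja_t^{ij}\big(w_t^j+\beta c^j\rho_t^j\delta_t^j\tilde e_t^j\big),\qquad w_0^i=w_0.\tag{5}$$

## V. Convergence Analysis

Two filtrations are needed. Let $\mathcal F_t$ be generated by *all* the matrices and by the MDP data up to the states $s_t^i$. Let $\mathcal G_t$ be generated by *all* the MDP data and by $A_k$, $k<t$.

### A. Consensus Part

(A4) The sequence $\{A_t\}$ is independent of the MDPs. Its diagonal entries and its nonzero entries are at least $\varsigma_0>0$. Given $\mathcal G_t$, each arc of a fixed strongly connected digraph is used during $[t,t+t_0]$ with probability at least $p_0>0$.

Put $\Psi(t|k)=A_t\cdots A_k$. In any $N(t_0+1)$ consecutive steps, the arcs of a spanning tree are used in order from the root with conditional probability at least $p_0^N$. The corresponding product then has a column bounded below by $\varsigma_0^{N(t_0+1)}$, so it contracts the differences between rows by a fixed factor. Hence, as in [9], there are random probability vectors $\psi_k$ with

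$$\|\Psi(t|k)-\mathbf 1\psi_k^T\|_2\le C\lambda^{t-k},\qquad\psi_k^T=\psi_{k+1}^TA_k.\tag{6}$$

The averaging condition of [1] is the following.

(A5) $\sup_kE|E\{\psi_{k+j}|\mathcal G_k\}-\bar\psi|\to0$ as $j\to\infty$, for a constant vector $\bar\psi$.

It carries no rate, so for quantitative statements we use:

(A5′) The matrices $A_t$ are i.i.d.

This covers fixed weights, random gossip and independent link failures. It implies (A5), with $\bar\psi=E\psi_0$ the positive left Perron vector of $EA_0$. The ODE of [1] is

$$\dot w=\nabla J(w),\qquad w(0)=w_0,\qquad J=\sum_i\bar\psi^ic^iJ^i.\tag{7}$$

### B. Properties of the Trace Variables

With $\Pi_{k,t}=m_k\cdots m_{t-1}$ and $\Sigma_{k,t}=\phi_k+\dots+\phi_{t-1}$,

$$f_t=\sum_{k\le t}\Pi_{k,t},\qquad z_t=\sum_{k\le t}\Pi_{k,t}\Sigma_{k,t},\qquad|e_t|\le Cf_t.\tag{8}$$

*Lemma 1:* Let $\mathcal W$ be compact and $1\le p<\min_{\mathcal W}\kappa$. There is $\varepsilon_0>0$ with the following property. Suppose that $w_t$ is $\mathcal F_t$-adapted and stays within $\varepsilon_0$ of a deterministic sequence in $\mathcal W$ whose increments are at most $\varepsilon_0$. Then

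$$E\{\Pi_{k,t}^p|\mathcal F_k\}\le C\lambda^{t-k},\qquad E\{(f_t+|z_t|)^p|\mathcal F_0\}\le C.\tag{9}$$

If two such sequences satisfy $|w_k-w_k'|\le\epsilon(1+t-k)$ for $k\le t$, their traces at time $t$, computed from the same data, differ by at most $C\epsilon$ in $L^p$.

*Proof:* Each point of $\mathcal W$ has a neighborhood on which some power of $Q_p$ has row sums below $1/4$. By compactness, one power $L$ serves all of $\mathcal W$. For small $\varepsilon_0$, $\Pi^p_{k,k+L}$ is at most twice the same product computed with a constant parameter from $\mathcal W$. Thus $E\{\Pi^p_{k,k+L}|\mathcal F_k\}\le1/2$, and iteration gives the first bound. The other claims follow from (8), Minkowski's inequality and the bounds $|\Sigma_{k,t}|\le C(t-k)$,

$$|\Sigma_{k,t}-\Sigma_{k,t}'|\le C\epsilon(t-k)^2,\qquad|\Pi_{k,t}-\Pi_{k,t}'|\le C\epsilon(t-k)^2(\Pi_{k,t}+\Pi_{k,t}').\quad■$$

We next extract a martingale from the updates. The vector $\bar\delta=(I-Q_1)(V_w-\Phi\theta)$ has entries $E\{\rho_t\delta_t|s_t=s\}$. For a given agent write $\psi_t$ for $\psi_t^i$, and define the following functions of $(w,\theta)$:

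$$H_t=\sum_{j\ge0}\psi_{t+j}Q_1^j\bar\delta,\qquad\eta_t=\psi_t\rho_t\delta_t+m_tH_{t+1}(s_{t+1})-H_t(s_t).\tag{10}$$

On compact sets, $Q_1^j\bar\delta$ and its first two derivatives are $O(\lambda^j)$. Hence $\eta_t$ and $\nabla\eta_t$ are bounded and Lipschitz there, with constant $C(1+|R_{t+1}|)$. Let $H^\circ=V_w-\Phi\theta$ and $\eta_t^\circ$ be the same objects for $\psi_t\equiv1$.

*Lemma 2:* The variables $\eta_t$, $\nabla\eta_t$ and $\eta_t^\circ$ have zero mean given $\mathcal F_t$. Put $\Delta_t=z_t\eta_t+f_t\nabla\eta_t$ and $B_t=z_tH_t(s_t)+f_t\nabla H_t(s_t)$. With all functions evaluated at $(w_t,\theta_t)$,

$$\psi_t\rho_t\delta_t\tilde e_t=\Delta_t+B_t-B_{t+1}+\nabla H_{t+1}(s_{t+1}),\tag{11}$$

$$\rho_t\delta_te_t=e_t\eta_t^\circ+e_tH^\circ(s_t)-e_{t+1}H^\circ(s_{t+1})+\varphi(s_{t+1})H^\circ(s_{t+1}).\tag{12}$$

*Proof:* The identity $H_t=\psi_t\bar\delta+Q_1H_{t+1}$ gives $E\{\eta_t|\mathcal F_t\}=0$ for all $(w,\theta)$. This can be differentiated, since the law of the data does not depend on $w$. Also,

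$$\nabla\eta_t=\phi_t[\psi_t\rho_t\delta_t+m_tH_{t+1}(s_{t+1})]+m_t\nabla H_{t+1}(s_{t+1})-\nabla H_t(s_t).$$

Forming $z_t\eta_t+f_t\nabla\eta_t$ and using (4) gives (11). Forming $e_t\eta_t^\circ$ and using (3) gives (12). ■

### C. Convergence Proof

We consider two kinds of horizon $n=n_\beta$.

- (F) $n=\lfloor T/\beta\rfloor$, where the solution of (7) exists on $[0,T]$. Here $\mathcal W=w([0,T])$.
- (L) $n\ge1/\beta$ is arbitrary, and $w(\tau)\to\bar w$ with $\nabla^2J(\bar w)$ negative definite. Here $\mathcal W$ is the closure of $w([0,\infty))$.

Put $\kappa_*=\min_i\min_{\mathcal W}\kappa^i>1$. The *mean Critic* is the bounded sequence $\vartheta_{t+1}=\vartheta_t+\alpha G(\bar\theta(w(\beta t))-\vartheta_t)$, $\vartheta_0=\theta_0$. For the exact Critic, let $\vartheta_t=\bar\theta(w(\beta t))$.

*Theorem 1:* Let (A1)–(A4) hold, let $1<p\le2$ and $p<\kappa_*$, and let $\beta\to0$ with $\bar\alpha n^{1/p}\to0$. Under (A5′), in both cases (F) and (L),

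$$\max_{i,\,t\le n}|w_t^i-w(\beta t)|=O_P(\beta n^{1/p}),\qquad\max_{i,\,t\le n}|\theta_t^i-\vartheta_t^i|=O_P(\bar\alpha n^{1/p}).\tag{13}$$

Under (A5) alone, in case (F), both maxima tend to zero in probability.

*Proof: 1) Localization.* Let $\sigma$ be the first time at which one of the deviations in (13) exceeds a small $\varepsilon\le\varepsilon_0$. Apply Lemma 1 with $w_t^i$ replaced by $w(\beta t)$ from time $\sigma$ on. It shows that

$$Z_t=1_{\{t<\sigma\}}\sum_i(1+|R^i_{t+1}|)(f_t^i+|z_t^i|)$$

satisfies $E\{Z_t^p|\mathcal F_0\}\le C$. By (6), the average $\hat w_t=\sum_i\psi_t^iw_t^i$ obeys $\hat w_{t+1}=\hat w_t+\beta\sum_ic^i\psi_t^i\rho_t^i\delta_t^i\tilde e_t^i$. Unrolling (5) gives, for $t\le\sigma$,

$$|w_t^i-\hat w_t|\le C\beta Y_t,\qquad Y_t=\sum_{k<t}|\Psi(t-1|k)-\mathbf 1\psi_k^T|Z_k.$$

By (6), $X_t=Z_t+Y_t+Y_{t+1}$ is bounded in $L^p$. Since $p\le2$ and $\sum_{t<n}X_t^p=O_P(n)$,

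$$\max_{t<n}X_t=O_P(n^{1/p}),\qquad\sum_{t<n}X_t^2=O_P(n^{2/p}).\tag{14}$$

For $t+1<\sigma$, the pair $(w_t^i,\theta_t^i)$ moves by at most $C\bar\alpha X_t$ in one step.

*2) Noise terms.* Call a sequence *small* if its partial sums up to time $\sigma\wedge n$ are uniformly $O_P(n^{1/p})$. Scalar martingale differences satisfy $E|\sum d_t|^p\le2\sum E|d_t|^p$ [17]. By Doob's inequality, $\Delta_t$ and $e_t\eta_t^\circ$ are therefore small.

The differences in (11) and (12) telescope, except for the change of parameters between steps. Their sums over $k<t$, where $t\le\sigma\wedge n$, are at most

$$CX_{t-1}+C\bar\alpha\sum_{k<n}X_k^2,\tag{15}$$

so they are small by (14).

Next, with $b_{t,j}=\nabla(Q_1^j\bar\delta)(s_{t+1})$ evaluated at $(w_t,\theta_t)$,

$$\nabla H_{t+1}(s_{t+1})=\bar\psi\nabla V_{w_t}(s_{t+1})+\iota_t,\qquad\iota_t=\sum_{j\ge0}(\psi_{t+1+j}-\bar\psi)b_{t,j}.$$

The variable $b_{t,j}1_{\{t<\sigma\}}$ is $\mathcal G_t$-measurable and $O(\lambda^j)$. Under (A5′),

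$$\psi_k-\bar\psi=\sum_{l\ge0}\big(E\{\psi_k|\mathcal G_{k+l+1}\}-E\{\psi_k|\mathcal G_{k+l}\}\big),$$

and by (6) the $l$-th term has $L^2$ norm $O(\lambda^l)$. For fixed $(j,l)$, the resulting terms of $\iota_t1_{\{t<\sigma\}}$ are martingale differences in $t$. Summing Doob's inequality over $(j,l)$ shows that the partial sums of $\iota_t$ are uniformly $O_P(\sqrt n)$.

Finally, let $F(s)$ be $\nabla V_w(s)$ or $\varphi(s)H^\circ(s)$. Its mean $\bar F$ under $d$ is $\nabla J^i(w)$ or $G(\bar\theta(w)-\theta)$, respectively. Solve $\hat F-P_b\hat F=F-\bar F$, where $P_b$ is the behavior transition matrix. Then

$$F(s_{t+1})-\bar F=[\hat F(s_{t+1})-P_b\hat F(s_t)]+[P_b\hat F(s_t)-P_b\hat F(s_{t+1})].$$

This is a bounded martingale difference plus a term obeying (15). We conclude that both

$$\mathcal N_t=\sum_ic^i[\psi_t^i\rho_t^i\delta_t^i\tilde e_t^i-\bar\psi^i\nabla J^i(w_t^i)]\quad\text{and}\quad\rho_t\delta_te_t-G(\bar\theta(w_t)-\theta_t)$$

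are small.

*3) Closing the loop.* Let $\Xi(\tau,\tau')$ be the transition matrix of $\dot x=\nabla^2J(w(\tau))x$. In both (F) and (L), $|\Xi(\tau,\tau')|\le C\lambda^{\tau-\tau'}$. For $x_t=\hat w_t-w(\beta t)$ and $t\le\sigma\wedge n$, Taylor's formula gives

$$x_t=\beta\sum_{k<t}\Xi(\beta t,\beta k+\beta)(\mathcal N_k+\mathcal E_k),\qquad|\mathcal E_k|\le o(1)|x_k|+C\beta X_k,\tag{16}$$

where $o(1)\to0$ as $\varepsilon,\beta\to0$. The weights have bounded total variation in $k$, so summation by parts bounds the contribution of $\mathcal N_k$ by $O_P(\beta n^{1/p})$. For small $\varepsilon$, the term $o(1)|x_k|$ is absorbed in $\max_t|x_t|$. This proves the first bound in (13) up to time $\sigma\wedge n$.

The same summation by parts, with weights $\alpha(I-\alpha G)^{t-1-k}$, bounds $|\theta_t-\vartheta_t|$ by $O_P(\alpha n^{1/p})+C\max_{k<t}|w_k-w(\beta k)|$. For the exact Critic the second bound is immediate from the first. Both bounds tend to zero, so $P(\sigma\le n)\to0$ and (13) follows.

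*4) Assumption (A5).* Only the treatment of $\iota_t$ changes. Fix $L$. Dropping the terms $j>L$ changes its partial sums by at most $Cn\lambda^L$. Evaluating the parameters in $b_{t,j}$, and the indicator, at time $t-L$ costs $O_P(L\bar\alpha n+L)$. Replacing $\psi_{t+1+j}$ by its mean given $\mathcal G_{t-L}$ then costs $O_P(\sqrt n)$, by the same martingale argument. By (A5), the remaining terms have mean modulus tending to zero as $L\to\infty$. The partial sums are thus uniformly $o_P(n)$, and Step 3 applies. ■

In case (F) the error is $O_P(\beta^{1-1/p})$, and it is $O_P(\sqrt\beta)$ if $\kappa_*>2$. The condition $\beta\ll\alpha$ is not needed. In case (L), if $\beta k_\beta\to\infty$, all agents stay in any given neighborhood of $\bar w$ for $k_\beta\le t\le n$ with probability tending to one, for every $n=o(\bar\alpha^{-p})$. This makes the time window of [1, eq. (14)] explicit.

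## VI. Exact Rate and Limit Law

In this section (A1)–(A4) and (A5′) hold, together with:

(A6) $\pi_w$ is three times continuously differentiable, $\gamma(s)>0$ for all $s$, and the behavior chains are aperiodic.

### A. Frozen Parameters

Fix an agent and a constant pair $(w,\theta)$ with $\kappa=\kappa(w)<\infty$. Let the data be stationary, with the sums (8) taken over the infinite past. Write $E_s$ for expectation given $s_0=s$.

The matrix $Q_\kappa$ is irreducible with Perron root 1. Let $r>0$ be its normalized right eigenvector. Multiplying the probability of each transition by $m_t^\kappa r(s_{t+1})/r(s_t)$ defines a *tilted law* $\tilde P$, with stationary distribution $\tilde d$. Differentiating the Perron root at $p=\kappa$ gives $\partial_p\Lambda=\tilde E\log m_0=:\mu$ and $\nabla\Lambda=\kappa\tilde E\phi_0$. Convexity gives $\mu>0$. By the implicit function theorem, $\kappa$ is continuously differentiable where it is finite, hence continuous with values in $(1,\infty]$, and

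$$v:=\tilde E\phi_0/\mu=-\nabla\log\kappa(w).\tag{17}$$

Call $w$ *nonlattice* if the sums of $\log m_t$ over the closed paths of the MDP do not all lie in one set $h\mathbb Z$.

In Lemmas 3 and 4, the bounds are uniform over compact sets of $(w,\theta)$ on which $\kappa<2$. We use $\omega(x)=\min(|x|,|x|^2)$. It satisfies $\omega(x+y)\le4\omega(x)+4\omega(y)$, $\omega(ax)\le a^2\omega(x)$ for $a\ge1$, and $\omega(x)\le|x|^p$ for $1\le p\le2$.

*Lemma 3:* a) For $x>0$, $\sum_{t\ge0}E_s\omega(x\Pi_{0,t})\le Cx^\kappa$ and $E\omega(xf_0)\le Cx^\kappa$.

b) As $u\to\infty$,

$$E\,\omega\Big(\frac{\Delta_0}{u\log u}-\frac{vf_0\eta_0}{u}\Big)=o(u^{-\kappa}).$$

*Proof:* a) Let $S_t=\log\Pi_{0,t}$. By (9),

$$\tilde P_s(S_t\le1)\le e\,\tilde E_s\Pi_{0,t}^{1-\kappa}\le CE_s\Pi_{0,t}\le C\lambda^t.$$

By the strong Markov property, the $\tilde P$-expected number of visits of $S_t$ to any unit interval is at most $C$. We call this the *occupation bound*. Since $y^{-\kappa}\omega(y)\le\lambda^{|\log y|}$,

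$$\sum_tE_s\omega(x\Pi_{0,t})\le Cx^\kappa\tilde E_s\sum_t\lambda^{|\log x+S_t|}\le Cx^\kappa.$$

Next, $\omega(y)\le2\int_0^y\min(y',1)dy'$. Split this integral for $y=xf_0$ at the points $x\sum_{j\le k}\Pi_{j,0}=x\Pi_{k,0}f_k$. As $f_k\ge1$, we get $\omega(xf_0)\le2\sum_{k\le0}f_k\,\omega(x\Pi_{k,0})$. Stationarity and the first bound give the second.

b) Work with one coordinate of $\phi$, $z$ and $v$. Fix $\epsilon\in(0,1)$. For $a>0$ put

$$f^\pm=\sum_{k\le0}\Pi_{k,0}e^{\pm a\Sigma_{k,0}},\qquad p_\pm=\frac{\kappa}{1\pm av+a\epsilon}.$$

Consider the matrix (1) with $m^p$ replaced by $(me^{\pm a\phi})^{p_\pm}$. Its log spectral radius vanishes at $a=0$, and its derivative there is $-\kappa(\pm v+\epsilon)\mu\pm\kappa\tilde E\phi_0=-\kappa\mu\epsilon$. So for a small fixed $a$ the radius is uniformly below 1 and $p_\pm\in(1,2)$. As in Lemma 1, $\|f^\pm\|_{p_\pm}\le C_\epsilon$.

Once $a\log u\ge1$, we have $y\le2\epsilon+u^{a(y-2\epsilon)}$ for all $y\geq 0$. Take $y=|\Sigma_{k,0}/\log u-v|$ and sum against $\Pi_{k,0}/u$:

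$$\Big|\frac{z_0}{u\log u}-\frac{vf_0}{u}\Big|\le\frac{2\epsilon f_0}{u}+\sum_\pm u^{-(1\pm av+2a\epsilon)}f^\pm.$$

By a), the mean of $\omega$ of the right side is at most $C\epsilon^\kappa u^{-\kappa}+C_\epsilon u^{-\kappa-a\epsilon}$. Multiplication by $\eta_0$ changes this by a constant factor, since the rewards have finite variance. By a), the term $f_0\nabla\eta_0$ contributes $O((u\log u)^{-\kappa})$. As $\epsilon$ is arbitrary, the claim follows. ■

Part b) reduces the vector noise to the scalar sequence $f_t\eta_t$. To study its sums, put

$$U_k=\sum_{t\ge k}\Pi_{k,t}\eta_t,\qquad\chi(\xi)=E\{(e^{\mathrm i\xi f_0\eta_0}-1)e^{\mathrm i\xi f_0m_0U_1}\}.$$

Note that $U_0=\eta_0+m_0U_1$, $E\{U_k|\mathcal F_k\}=0$ and $E\{|U_k|\,|\mathcal F_k\}\le C$.

*Lemma 4:* a) For $1<p<\min\kappa$ and $M\ge1$,

$$E\exp\Big(\mathrm i\xi\sum_{t=0}^{M-1}f_t\eta_t\Big)=1+M\chi(\xi)+O(M^2\xi^2+|\xi|^p).$$

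b) $|\chi(\xi)|\le C|\xi|^\kappa$. If $w$ is nonlattice, then $\xi^{-\kappa}\chi(\xi)\to-K(w,\theta)$ as $\xi\downarrow0$, with $K$ given by (20). This remains true if $\chi$ and $\kappa$ are evaluated at parameters tending to $(w,\theta)$ at the same time.

c) $\mathrm{Re}\,K>0$ unless $\eta_0=0$ a.s. In particular, it is positive if the reward on some possible transition has positive variance.

*Proof:* a) By telescoping and stationarity, the left side minus 1 equals

$$\sum_{j=0}^{M-1}E\Big\{(e^{\mathrm i\xi f_0\eta_0}-1)\exp\Big(\mathrm i\xi\sum_{t=1}^jf_t\eta_t\Big)\Big\}.$$

Since $f_t=\sum_{k=1}^t\Pi_{k,t}+f_0\Pi_{0,t}$, the inner sum differs from $f_0m_0U_1$ by two terms. Given $\mathcal F_1$, their mean moduli are at most $CM$ and $Cf_0\lambda^j$. Use $|e^{\mathrm ix}-1|\le|x|$ for the first and $|e^{\mathrm ix}-1|\le2|x|^{p-1}$ for the second. The $j$-th summand is then $\chi(\xi)+O(M\xi^2+|\xi|^p\lambda^{j(p-1)})$.

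b) Put $h_s(x)=E_se^{\mathrm ixU_0}$ and

$$g_s(x)=E_sh_{s_1}(xm_0)-h_s(x)=E_s\{1-e^{\mathrm ix\eta_0}\}+E_s\{(1-e^{\mathrm ix\eta_0})(e^{\mathrm ixm_0U_1}-1)\}.$$

Here we used that $\{\psi_t\}$ is stationary and independent of the data. Both terms on the right are bounded and $O(x^2)$, so $|g_s|\le C\omega$. Iteration gives $1-h_s(x)=\sum_{t\ge0}E_sg_{s_t}(x\Pi_{0,t})$. By Lemma 3, $|1-h_s(x)|\le C|x|^\kappa$.

The inequality $P_s(|U_0|>2/x)\le x^{-1}\int_{-x}^x(1-h_s)$ now yields $P_s(|U_0|>y)\le Cy^{-\kappa}$. As $E_sU_0=0$,

$$|h_s'(x)|\le E_s\{|U_0|\min(2,|xU_0|)\}\le C|x|^{\kappa-1}.$$

Since $f_0m_0=f_1-1$, stationarity gives

$$\chi(\xi)=E\{h_{s_0}(\xi f_0)-h_{s_0}(\xi f_0-\xi)\}.\tag{18}$$

The integrand is at most $C|\xi|^\kappa f_0^{\kappa-1}$, which proves the bound on $\chi$.

For the limit, put $\hat g_s(y)=e^{-\kappa y}g_s(e^y)/r(s)$. This function is continuous and $O(\lambda^{|y|})$. Changing the measure,

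$$\Theta(s,y):=\frac{1-h_s(e^y)}{r(s)e^{\kappa y}}=\tilde E_s\sum_{t\ge0}\hat g_{s_t}(y+S_t).$$

At the successive visits to a state $s'$, $S_t$ is a random walk with i.i.d. steps of mean $\mu/\tilde d(s')$. It is nonarithmetic, because any closed path can be inserted into one through $s'$. The renewal theorem [18, Sec. XI.9] states that the expected number of visits of such a walk to an interval $x+I$ tends to $|I|$ divided by the mean step, as $x\to\infty$. Together with the occupation bound, it gives

$$\Theta(s,y)\to K_0:=\mu^{-1}\sum_{s'}\tilde d(s')\int\hat g_{s'}\qquad(y\to-\infty).$$

To let the parameters vary, take $y<-L$ and let $t_L$ be the first time at which $y+S_t\ge-L$. It is $\tilde P$-a.s. finite, and $y+S_{t_L}\in[-L,-L+C]$. By the occupation bound, uniformly in the parameters,

$$\Theta(s,y)=\tilde E_s\Theta(s_{t_L},y+S_{t_L})+O(\lambda^L).\tag{19}$$

The variable $U_0$ is $L^1$-continuous in $(w,\theta)$. So $\Theta$ is continuous in the parameters, uniformly on $[-L,-L+C]$. In (19), let the parameters converge and $y\to-\infty$, and then let $L\to\infty$. This proves $\Theta\to K_0$ jointly. Finally, $f_0$ is $L^1$-continuous in $w$ and $f_0^{\kappa-1}$ is uniformly integrable, so (18) gives the claim with

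$$K=K_0\,E\{r(s_0)[f_0^\kappa-(f_0-1)^\kappa]\}.\tag{20}$$

c) Suppose that $\eta_0$ is not a.s. zero. By irreducibility, from every initial state the martingale converging to $U_0$ has a nonzero increment. So $U_0$ is not a.s. zero, although its mean given the matrices is zero. If $U_0'$ is an independent copy given the matrices, $U_0-U_0'$ is therefore nondegenerate. Hence, for all small $x>0$,

$$\bar h_s(x):=E\big|E_s\{e^{\mathrm ixU_0}|\{A_t\}\}\big|\le\big(E_se^{\mathrm ix(U_0-U_0')}\big)^{1/2}<1.$$

Choose $L$ so large that every $\bar h_s$ is at most $1-\epsilon$ on $[e^{-L},e^{-L+C}]$, for some $\epsilon>0$. Let $x=e^y$ and condition on $\mathcal F_{t_L}$. The stopped data are independent of the stationary sequence $\{A_t\}$, so

$$1-|h_s(x)|\ge\epsilon P_s(t_L<\infty)=\epsilon\,\tilde E_s\{e^{-\kappa S_{t_L}}r(s)/r(s_{t_L})\}\ge x^\kappa/C.$$

Thus $\mathrm{Re}\,K_0>0$. ■

### B. Main Theorem

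Consider case (F) with $\kappa_*<2$. Let $\mathcal M=\{(i,\tau):\kappa^i(w(\tau))=\kappa_*\}$ be the set of agents and times with the heaviest tails. For small $\beta$, define $u=u_\beta>1$ and a probability measure $\nu_\beta$ on $\{1,\dots,N\}\times[0,T]$ by

$$\sum_i\int_0^Tu^{-\kappa^i(w(\tau))}d\tau=\beta,\qquad\nu_\beta(i,d\tau)=\beta^{-1}u^{-\kappa^i(w(\tau))}d\tau.\tag{21}$$

By continuity of $\kappa^i$, we have $u=\beta^{-1/\kappa_*+o(1)}$, and every weak limit point of $\nu_\beta$ is supported on $\mathcal M$.

Let the Critic be exact, or be given by (3) with $\alpha=\beta^q$, $q>1/\kappa_*$. Its limit path $\theta^i(\tau)$ is:

- $\bar\theta^i(w(\tau))$, for the exact Critic or $q<1$;
- the solution of $\dot\theta=G^i(\bar\theta^i(w(\tau))-\theta)$ started at $\theta_0^i$, for $q=1$;
- $\theta_0^i$, for $q>1$.

*Theorem 2:* Suppose that $w(\tau)$ is nonlattice for agent $i$ whenever $(i,\tau)\in\mathcal M$. Let $\beta\to0$ along any sequence for which $\nu_\beta$ converges weakly, with limit $\nu$. Take finitely many times $\tau_k\in(0,T]$, none of which, except possibly $T$, carries an atom of $\nu$. Then, jointly in $k$ and in the agents $j$,

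$$\frac{w^j_{\lfloor\tau_k/\beta\rfloor}-w(\tau_k)}{\beta u\log u}\ \Rightarrow\ \mathcal Z(\tau_k).$$

The limit is $\kappa_*$-stable, with

$$E\,e^{\mathrm i\sum_ky_k^T\mathcal Z(\tau_k)}=\exp\Big\{-\int|\xi^i(\tau)|^{\kappa_*}\big[\mathrm{Re}\,K^i_\tau+\mathrm i\,\mathrm{sgn}(\xi^i(\tau))\,\mathrm{Im}\,K^i_\tau\big]\,d\nu(i,\tau)\Big\},\tag{22}$$

where $K_\tau^i=K^i(w(\tau),\theta^i(\tau))$ and

$$\xi^i(\tau)=-c^iy(\tau)^T\nabla\log\kappa^i(w(\tau)),\qquad y(\tau)^T=\sum_k1_{\{\tau\le\tau_k\}}y_k^T\Xi(\tau_k,\tau).$$

If on $\mathcal M$ we have $\nabla\kappa^i\ne0$ and $\eta_0^i$ is not a.s. zero, then $P(\mathcal Z(T)=0)=0$. In that case $\beta u\log u$ is the exact order of the error at time $T$.

*Proof:* Write $\bar\alpha=\beta^{q'}$. Fix $\zeta>0$ with $2\zeta<q'-1/\kappa_*$ and $\zeta<2/\kappa_*-1$. If $\alpha=\beta^q$ with $q\neq1$, require also $\zeta\le|1-q|$. Put $M=\lceil\beta^{-\zeta}\rceil$. For $p<\kappa_*$ close enough to $\kappa_*$,

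$$\bar\alpha n^{1/p}=o(\beta^\zeta),\qquad\bar\alpha n^{2/p}=o(u),\qquad n\beta^\zeta=o(u^p),\qquad nM=o(u^2).\tag{23}$$

Define $\sigma$ as before, now with $\varepsilon=\beta^\zeta$. By Theorem 1, $P(\sigma>n)\to1$.

*1) Linearization.* Divide (16) by $\beta$ and take $t=\lfloor\tau_k/\beta\rfloor$.

- Under (A6), $|\mathcal E_j|\le C|x_j|^2+C\beta X_j$, so these terms sum to $O_P(\beta n^{2/p})$.
- The terms $\iota_j$ and the bounded martingale differences contribute $O_P(\sqrt n)$.
- By (15) and summation by parts, the telescoping terms contribute at most $C(X_{t-1}+\beta\sum X_j+\bar\alpha\sum X_j^2)=O_P(\bar\alpha n^{2/p})$.
- The disagreement $Y_t$ and the rounding of times contribute $O_P(1)$.

By (23), all of these are $o_P(u)$. It remains to find the limit law of

$$(u\log u)^{-1}\sum_{t<n}\sum_ic^iy(\beta t)^T\Delta_t^i.\tag{24}$$

*2) Independent blocks.* Let $I_l=[lM,(l+1)M)$ and $\bar\tau_l=\beta lM$, for $l<\lfloor n/M\rfloor$. For each block and agent take an independent two-sided stationary trajectory, called the *replica*. In block $l$, let the true trajectory run independently of the replica until their states meet, and then copy it to the end of the block. The true data keep their law. By aperiodicity, the meeting time has a geometric tail.

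Let $\Delta_t^{(l)}$ be computed from the replica, with the constant parameters $(w(\bar\tau_l),\theta(\bar\tau_l))$, and with the matrices after $I_l$ replaced by fresh independent ones. The families $\{\Delta_t^{(l)},t\in I_l\}$ are independent over $l$. For $t\in I_l$,

$$\|1_{\{t<\sigma\}}(\Delta_t-\Delta_t^{(l)})\|_p\le C\big(\beta^\zeta+|\vartheta_t-\theta(\beta t)|+\lambda^{t-lM}+\lambda^{(l+1)M-t}\big).\tag{25}$$

To see this, make the three replacements in turn.

- Freezing the parameters gives the first two terms, by Lemma 1, since $|w_k-w(\bar\tau_l)|\le C\beta^\zeta(1+t-k)$ for $k\le t<\sigma$.
- Changing the trajectory gives the third. If the trajectories meet by time $(lM+t)/2$, only terms of (8) with earlier $k$ differ, and (9) bounds them. On the complementary event, use Hölder's inequality, with Lemma 1 for an exponent in $(p,\kappa_*)$.
- Changing the matrices gives the fourth, by (6), (9) and (10).

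The deviation $|\vartheta_t-\theta(\beta t)|$ is $O(\lambda^{\alpha t}+\beta/\alpha)$ for $q<1$, $O(\beta)$ for $q=1$, $O(\alpha/\beta)$ for $q>1$, and zero for the exact Critic. So the $p$-th powers of (25) sum to $O(n\beta^\zeta)$. The same bound covers replacing $y(\beta t)$ by $y(\bar\tau_l)$ and dropping the last incomplete block.

Enlarge $\mathcal F_t$ by the fresh matrices and by the replicas up to time $t$. All the differences just considered are then martingale differences. By [17] and (23), their sum is $o_P(u)$. We may thus replace the summands of (24) by $c^iy(\bar\tau_l)^T\Delta_t^{i,(l)}$.

*3) Reduction to scalar noise.* Fix $\kappa_*<p_1<\kappa_1<2$. Call $(i,l)$ *heavy* if $\kappa_l^i:=\kappa^i(w(\bar\tau_l))\le\kappa_1$. Apply Lemma 1 on the compact set $\{w\in\mathcal W:\kappa^i(w)\ge\kappa_1\}$. With [17], it shows that the other pairs contribute $O_P(n^{1/p_1})=o_P(u)$. Since $\beta M\log u\to0$, uniformly over heavy pairs,

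$$Mu^{-\kappa_l^i}=(1+o(1))\,\nu_\beta(\{i\}\times[\bar\tau_l,\bar\tau_{l+1})).\tag{26}$$

Martingale differences with $\sum E\omega(d_t)=\epsilon$ satisfy $E|\sum d_t|\le\sqrt\epsilon+2\epsilon$, as one sees by splitting $d_t$ at $|d_t|=1$ and centering both parts. By Lemma 3 b), (17) and (26), the sum (24) therefore differs by $o_P(1)$ from

$$\sum_{(i,l)\text{ heavy}}\Omega_l^i,\qquad\Omega_l^i=\frac{\xi^i(\bar\tau_l)}{u}\sum_{t\in I_l}f_t^{i,(l)}\eta_t^{i,(l)}.$$

*4) Characteristic function.* Given the matrices, the $\Omega_l^i$ are independent over $i$ and have mean modulus at most $CM/u$. Expanding the product over $i$ and using Lemma 4 a),

$$E\,e^{\mathrm i\sum_i\Omega_l^i}=1+\sum_iM\chi_l^i(\xi^i(\bar\tau_l)/u)+O(M^2u^{-2}+u^{-p}),$$

where $\chi_l^i$ corresponds to the parameters of block $l$. By (23), the error terms sum over $l$ to $o(1)$. By Lemma 4 b) and (26), the main terms tend to zero uniformly, and the sum of their moduli is bounded. The product over $l$ is therefore

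$$\exp\Big\{\sum_{(i,l)\text{ heavy}}Mu^{-\kappa_l^i}\cdot u^{\kappa_l^i}\chi_l^i(\xi^i(\bar\tau_l)/u)+o(1)\Big\}.$$

The second factor in each summand is bounded. Suppose that $(i,\bar\tau_l)$ tends to a point of $\mathcal M$ at which $y$ is continuous. By Lemma 4 b) and $\chi(-\xi)=\overline{\chi(\xi)}$, this factor then tends to minus the integrand of (22). Such points have full $\nu$-measure. So (26) and $\nu_\beta\Rightarrow\nu$ give (22), and Lévy's continuity theorem gives the weak convergence. The exponent is homogeneous of degree $\kappa_*$, so the limit is stable.

Under the last hypothesis, $\mathrm{Re}\,K_\tau^i>0$ by Lemma 4 c), and $\Xi(T,\tau)\nabla\kappa^i\ne0$ on $\mathcal M$. Some coordinate of $\mathcal Z(T)$ is then a nondegenerate stable variable, which has no atoms. ■

*Corollary 1:* In the following cases of Theorem 2, no subsequence is needed.

a) Let $\nabla J(w_0)=0$. The error divided by $\beta^{1-1/\kappa_*}\log(1/\beta)$ converges in finite-dimensional distributions to the solution of

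$$d\mathcal X=\nabla^2J(w_0)\mathcal X\,d\tau+\sum_{i:\,\kappa^i(w_0)=\kappa_*}\nabla\kappa^i(w_0)\,dL^i,\qquad\mathcal X(0)=0,$$

where the $L^i$ are independent scalar $\kappa_*$-stable Lévy processes.

b) Let $\mathcal M=\{(i,\tau_*)\}$ and $\kappa^i(w(\tau))-\kappa_*\asymp|\tau-\tau_*|^k$ near $\tau_*$. Then

$$\beta u\log u\asymp\beta^{1-1/\kappa_*}\big(\log(1/\beta)\big)^{1-1/(k\kappa_*)},$$

and $\mathcal Z(T)$ is a scalar stable variable times the vector $\Xi(T,\tau_*)\nabla\kappa^i(w(\tau_*))$.

*Proof:* In a), $\beta u^{\kappa_*}$ has a positive finite limit and $\nu$ is uniform on $\mathcal M$. In b), (21) gives $\beta\asymp u^{-\kappa_*}(\log u)^{-1/k}$, and $\nu$ is a point mass. Substitute in (22). ■

Thus only the agents with the heaviest tails contribute noise to the limit, and each does so in a single direction, whatever the dimension of $w$.

## VII. Examples

*1) Tabular Gibbs policies.* For this parameterization, under (A6), $\nabla\kappa(w)\ne0$ whenever $\kappa(w)<\infty$. Suppose otherwise. The parameters of state $s$ affect only row $s$ of $Q_\kappa$. So $\pi_w(\cdot|s)$ is a critical point on the simplex of the convex function $\pi(\cdot|s)\mapsto(Q_\kappa r)(s)$, with $r$ fixed, and hence a minimizer. The matrix $Q_\kappa$ formed with $\pi=\pi_b$ then satisfies $Q_\kappa r\ge r$. This is impossible, since its spectral radius is below 1.

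*2) A slow rate.* Take one agent, one state, two actions, $\pi_b=(1/2,1/2)$, $\gamma=0.9$, and noisy rewards with means 1 and 0. Let $\pi_w=(x,1-x)$ with $x=x(w)=1/(1+e^{-w})$. Start at $w_0=0$ and let $T$ be the time at which the ODE reaches $x=0.9$. Where finite, the index solves $(1.8x)^\kappa+(1.8(1-x))^\kappa=2$ and has a negative time derivative. Hence $\kappa_*\approx1.33$, attained at $T$. The endpoint is nonlattice, because $81/50$ and $9/50$ are multiplicatively independent. By Corollary 1 b), the error has exact order $(\beta\log(1/\beta))^{1-1/\kappa_*}$. The exponent is about $1/4$, half of the classical one.

*3) The step size condition.* For $\alpha=\beta^q$ and $\kappa_*\le2$, Theorem 1 applies in case (F) whenever $q>1/\kappa_*$. We show that this threshold cannot be lowered.

Take $N=1$, $\mathcal S=\mathcal A=\{0,1\}$, $s_{t+1}=a_t$, $\gamma(0)=0$, $\gamma(1)=\gamma<1$, $\pi_b\equiv1/2$, $\pi_w(1|s)=x(w)$, $\varphi\equiv1$, and i.i.d. rewards uniform on $[-1,1]$. Then $w(\tau)\equiv w_0$. If $2\gamma x(w_0)>1$, then $\kappa_*=1/\log_2(2\gamma x(w_0))$, which can take any value in $(1,\infty)$.

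*Proposition 1:* In this example let $\alpha=\beta^q$ with $0<q<1/\kappa_*$, so that $\beta\ll\alpha\to0$. For some $\varepsilon>0$, the probability of the event $\mathcal B=\{\max_{t\le T/\beta}|w_t-w_0|\le\varepsilon\}$ tends to zero.

*Proof:* Choose $\varepsilon,\zeta>0$ small, with $(1-\zeta)\log_2(2\gamma x(w_0-\varepsilon))>q+\zeta$. Put $L=\lceil(1-\zeta)\log_2(1/\beta)\rceil$ and fix an integer $k>1+1/\zeta$. With probability tending to one, a run of $L+k+1$ actions equal to 1 is completed before time $T/\beta$. Let $t$ be the time $L$ steps after the start of the first such run.

On $\mathcal B$ we have $\alpha\rho_jf_j\ge\beta^{-\zeta}$ for $t\le j\le t+k$. By (3), for $t\le j<t+k$,

$$\delta_{j+1}=[1-(1-\gamma)\alpha\rho_jf_j]\delta_j+R_{j+2}-R_{j+1}.$$

The reward $R_{t+1}$ is independent of $\theta_t$, so $|\delta_t|\ge\beta^{\zeta/2}$ with probability at least $1-\beta^{\zeta/2}$. Induction then gives $|\delta_{t+k}|\ge\beta^{-\zeta(k-1/2)}/C$ on $\mathcal B$.

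The trace $z$ vanishes at the start of the run, and $\phi_j\ge1/C$ during it. Hence $\rho_{t+k}\tilde e_{t+k}\ge1/C$. The Actor step at time $t+k$ thus has modulus at least $\beta^{1-\zeta(k-1/2)}/C\to\infty$, which is incompatible with $\mathcal B$. ■

## VIII. Conclusion

The ODE limit of [1] has been strengthened to a rate for the coupled, unprojected algorithm and, for $\kappa_*<2$, to an exact order with a stable limit law. The tail index (2) determines the exponent of the error and its logarithmic correction, the directions of the limiting noise, and the admissible Critic step sizes.

The rates require i.i.d. communication matrices, and the limit law concerns finite-dimensional distributions on finite horizons. For $\kappa_*\ge2$ and in the lattice case, only the upper bound of Theorem 1 has been proved. Limit laws in these cases, and under Markov-dependent communications, are left for further work.
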